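\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eLB}{E_{\mathrm{LB}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}

\title{The Smallest Span Certified by KS-Type Layer Relaxations:\\
A Floor and Three Regimes for Morse Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kuznetsov--Sahinidis-type layer relaxation bounds the diameter of an
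optimal $N$-atom cluster by a span $\rho(N)$. We ask how small this span
can be, and whether it can have the order of the true diameter. We answer
both questions for the three-dimensional Morse potential at every
stiffness $0<a<a_1$, where $a_1$ lies strictly above the stability
threshold $\ln16$. Below, at and above the threshold, the best span has
order
\[
1,\qquad N^{8/9},\qquad N^{2/3},
\]
while the true diameter has order $1$, $N^{2/9}$, $N^{1/3}$. In the two
stable regimes an affine relaxation without coupling is optimal among all
valid relaxations, leading constant included. The exponents come from new
ground-state estimates: $V_N^*=-112N+\Theta(N^{8/9})$ at the threshold,
and $V_N^*=-CN+\Theta(N^{2/3})$ above it. The second estimate is proved
without knowing either the bulk constant $C$ or the bulk structure. For
stiffer Morse potentials and for Lennard--Jones clusters, we show that the
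third regime follows from one hypothesis, a positive surface energy.
\end{abstract}

\noindent\textbf{MSC 2020:} 90C26 (primary); 82B05, 82B24 (secondary).\\
\textbf{Keywords:} Morse clusters; layer relaxation; diameter bounds;
surface energy; stability threshold.

\section{Introduction}\label{sec:intro}

Deterministic optimization of an atomic cluster starts from a box known to
contain the optimum. Kuznetsov and Sahinidis \cite{ks} obtain one by
slicing the cluster into unit layers, bounding the energy from below in
terms of the layer populations, and discarding each number of layers for
which the bound is too high. For Lennard--Jones clusters their procedure
returns the span $N-\Theta(\sqrt N)$ \cite{lecomteB}.

Lecomte \cite{lecomte} studies the whole class of such relaxations through
the deficit $N-\rho(N)$. He shows that the deficit is $O(\sqrt N)$ when the
singleton cost exceeds $-\frac12$ and the reference is bounded per atom,
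for many potentials including the Morse potential of any stiffness. He also
constructs a Lennard--Jones relaxation with a lower singleton cost and a
linear deficit. All these upper bounds on the span are of order $N$. We
drop both restrictions and ask for the order of the span itself. What is
the least span that a valid relaxation can certify, and is it ever
comparable to the diameter it is meant to bound?

For the Morse potential
\[
V(r)=e^{-2a(r-1)}-2e^{-a(r-1)}
\]
the answer changes twice at $a_c:=\ln16$, the stiffness at which
$\int_{\R^3}V$ vanishes.
\begin{center}
\begin{tabular}{lccc}
\toprule
Stiffness & Ground-state energy & Best span & True diameter\\
\midrule
$0<a<a_c$ & $-\Theta(N^2)$ & $O(1)$ & $O(1)$\\
$a=a_c$ & $-112N+\Theta(N^{8/9})$ & $\Theta(N^{8/9})$ & $\Theta(N^{2/9})$\\
$a_c<a<a_1$ & $-CN+\Theta(N^{2/3})$ & $\Theta(N^{2/3})$ & $\Theta(N^{1/3})$\\
\bottomrule
\end{tabular}
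\end{center}
Within this range, the class attains the true order exactly when the
potential is unstable. In the stable cases the best span measures the
correction to the bulk energy, so most of our work goes into finding the
order of that correction.

The link between stability and cluster size was observed numerically in
\cite{dorsogna}. The closest rigorous result is due to Ca\~nizo and
Patacchini \cite[Theorems 1.2 and 4.1]{cp}. For Morse clusters it gives a
bounded diameter when $a<a_c$, so in the first row only the certificate is
new. When $a\ge a_c$ it gives a diameter that tends to infinity and is
$O(N)$. Minimal-distance estimates \cite{sabs} yield the lower bound
$cN^{1/3}$ at large stiffness. We know of no earlier proof of the
two-sided estimates in the last two rows. Bounds that are exact in the
bulk term usually come from crystallization, as in the plane \cite{theil}
or with an added three-body term \cite{ft}; see \cite{bl}. Our proof of a
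positive surface energy does not identify the ground state.

\section{The class}\label{sec:class}

A configuration is a finite set $X\subset\R^3$, with counting measure
$\mu_X$ and energy $E(X)=\sum_{\{x,y\}\subset X}V(|x-y|)$. As in
\cite{lecomte}, it is \emph{admissible} if a diameter lies along the first
axis and the occupied layers $\{k-1\le x_1<k\}$ are consecutive. Their
number is the span $D(X)$, and their populations form the profile
$(n_1,\dots,n_D)$.

Let $V_N^*$ be the least energy of $N$ atoms. A gap wider than $1$ in any
direction can be shortened with a strict gain. Since $V'(0)<0$, so can the
energy be lowered by separating two coincident atoms symmetrically. Hence
minimizers exist and are admissible after a rotation. By continuity, trial
configurations for the Morse potential may have repeated atoms.

\begin{definition}[Layer relaxation \cite{lecomte}]
A \emph{relaxation} is a pair of functions $g,\kappa$ on the positive
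integers, with $\kappa\ge0$. It is \emph{valid} if
\[
E(X)\ge\eLB(n):=\sum_kg(n_k)-\sum_{i<j}\kappa(j-i)n_in_j
\]
for every admissible $X$, of any size, with profile $n$. A span $D$ is
\emph{excluded} at size $N$ if $\eLB(n)>V_N^*$ for all positive integers
$n_1,\dots,n_D$ with sum $N$. The largest $D\le N$ that is not excluded is
$\rho(N)$.
\end{definition}

We use the exact reference $V_N^*$ throughout. Any other sound reference is
larger and can only increase $\rho(N)$.

\begin{definition}[Excess and line tension]
If the stability constant $C:=\sup_N(-V_N^*/N)$ is finite, put
\[
W(X):=E(X)+C|X|\ge0,\qquad \sigma_N:=V_N^*+CN,\qquad
\tau:=\inf_{X\text{ admissible}}\frac{W(X)}{D(X)}.
\]
\end{definition}

Placing two clusters far apart gives $\sigma_{M+N}\le\sigma_M+\sigma_N$,
and Fekete's lemma gives $\sigma_N=o(N)$. We set $\sigma_0=0$. The letters
$c,K$ denote positive constants that may change between occurrences and
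never depend on the configuration. We write $f_\pm=\max(\pm f,0)$.

\section{The floor}\label{sec:main}

There is a number $a_1>a_c$ for which the next two theorems hold.

\begin{theorem}[Smallest certified span]\label{thm:span}
\leavevmode
\begin{itemize}
\item[(i)] If $0<a<a_c$, some valid relaxation has $\sup_N\rho(N)<\infty$.
\item[(ii)] If $a_c\le a<a_1$, then $\tau>0$ and every valid relaxation
satisfies
\[
\rho(N)\ge(1-o(1))\,\sigma_N/\tau .
\]
The relaxation $g(n)=-Cn+\tau$, $\kappa\equiv0$ is valid and has
$\rho(N)=\lfloor\sigma_N/\tau\rfloor$ for large $N$.
\end{itemize}
\end{theorem}

\begin{theorem}[Energy and diameter]\label{thm:energy}
Let $X_N$ be any $N$-atom minimizer, and let $N\to\infty$.
\begin{itemize}
\item[(i)] If $a=a_c$, then $C=112$, $\sigma_N=\Theta(N^{8/9})$ and
$\diam X_N=\Theta(N^{2/9})$.
\item[(ii)] If $a_c<a<a_1$, then $\sigma_N=\Theta(N^{2/3})$ and
$\diam X_N=\Theta(N^{1/3})$.
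\end{itemize}
\end{theorem}

\begin{theorem}[Surface energy suffices]\label{thm:transfer}
Let $V$ be a Morse potential with $a>a_c$, or the Lennard--Jones potential
$r^{-12}-2r^{-6}$. Suppose that
\begin{equation}\label{eq:S}
\sigma_N\ge cN^{2/3}\qquad\text{for all }N. \tag{S}
\end{equation}
Then the conclusions of Theorems~\ref{thm:span}(ii)
and~\ref{thm:energy}(ii) hold for $V$.
\end{theorem}

\begin{remark}[The optimal relaxation]
Affine layer costs without coupling were used in \cite{lecomte} to obtain a
linear deficit. Their slope there depends on an unknown bulk constant. At
$a=a_c$ the slope is $-112$, and the proof gives effective constants $c,K$
such that $g(n)=-112n+c$ is valid and $-112N+KN^{8/9}$ is a sound
reference. The optimal order is then reached without knowing any $V_N^*$.
\end{remark}

The following proposition reduces the floor to properties of minimizers.
Section~\ref{sec:instances} treats $a\le a_c$ and proves
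Theorem~\ref{thm:transfer}. Section~\ref{sec:surface} proves \eqref{eq:S}
for $a_c<a<a_1$, which completes the first two theorems.

\begin{proposition}[Floor criterion]\label{prop:floor}
For a stable Morse potential or the Lennard--Jones potential, suppose that
$\tau>0$, that $\sigma_N=\Theta(N^\theta)$ with $0<\theta<1$, and that the
largest layer of an admissible $N$-atom minimizer has $o(N)$ atoms. Then
the conclusion of Theorem~\ref{thm:span}(ii) holds.
\end{proposition}

\begin{proof}
The affine relaxation has $\eLB=-CN+\tau D$, which gives both claims about
it. Now fix any valid $(g,\kappa)$ and put $\gamma=g(1)$.

\emph{Case 1: $\kappa(r)>0$ for some $r$.} We use the two-pile argument of
\cite{lecomte}. If the span $N$ is not excluded, we are done. Otherwise the
all-ones profile gives $\sum_{d\le N/2}\kappa(d)\le2(C+\gamma)$. A unit
chain of $2n$ atoms with a central transverse arm of $n-1$ atoms is
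admissible and has negative energy \cite[Section 4]{lecomte}. Validity on
it gives
\[
g(n)\le-(2n-1)\gamma+4n\sum_{d<2n}\kappa(d)\le Kn\qquad(2\le n\le N/4).
\]
Take two layers of population $n=\lfloor N/4\rfloor$ at distance $r$, with
singletons elsewhere. Then $\eLB\le KN-\kappa(r)n^2<V_N^*$ for large $N$.
So $\rho(N)\ge N/2$, which is more than required.

\emph{Case 2: $\kappa\equiv0$.} Put $h(n)=g(n)+Cn$, and let $H(M)$ be the
minimum of $\sum_kh(n_k)$ over profiles of size $M$ and any span. It is
subadditive, and $H(M)\le\sigma_M$ by validity. Fix an integer $T$. A
minimizer with $TM$ atoms has a layer whose population $n$ satisfies
$h(n)/n\le\sigma_{TM}/(TM)$, and $n=o(M)$ by hypothesis. Dividing $M$ by
$n$ with remainder gives
\[
H(M)\le\sigma_{TM}/T+Kn^\theta\le\bigl(KT^{\theta-1}+o(1)\bigr)M^\theta .
\]
As $T$ is arbitrary, $\limsup H(M)/M^\theta\le0$.

Given $0<\eta<1$, choose an admissible $Y$ with $W(Y)\le(\tau+\eta)D(Y)$.
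Concatenate $j=\lfloor(1-\eta)\sigma_N/W(Y)\rfloor=o(N)$ copies of its
profile with a profile attaining $H(N-j|Y|)$. The result has
$\sum h(n_k)\le(1-\eta)\sigma_N+o(N^\theta)\le\sigma_N$ for large $N$, so
its span is not excluded. Hence
$\rho(N)\ge jD(Y)\ge(1-\eta)\sigma_N/(\tau+\eta)-D(Y)$.
\end{proof}

\section{Instances}\label{sec:instances}

The Fourier transform of $e^{-b|x|}$ is $8\pi b/(b^2+|k|^2)^2$. With
$z=|k|^2/a^2$, the Morse potential therefore has
\begin{equation}\label{eq:fourier}
\widehat V(k)=\frac{16\pi e^a(e^a-1)}{a^3}\,
\frac{(z+\alpha)(z+\alpha')}{(z+1)^2(z+4)^2},\qquad
\alpha=\frac{e^{a/2}-4}{e^{a/2}-1},\quad
\alpha'=\frac{e^{a/2}+4}{e^{a/2}+1}.
\end{equation}
For a finite measure $\nu$ put
$Q(\nu)=\frac12\iint V(|x-y|)\,d\nu\,d\nu$, so that
$Q(X):=Q(\mu_X)=E(X)+\frac12V(0)|X|$. If $a\ge a_c$, then $Q\ge0$ and $C$
is finite.

\subsection{Soft Morse clusters}

\begin{proof}[Proof of Theorem~\ref{thm:span}(i)]
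Let $-I$ be the infimum of $2Q$ over probability measures. Since
$\widehat V(0)<0$, the uniform measure on a large ball gives $I>0$. Since
$V\ge-1$, we have $I\le1$. Put $\delta=I/8$ and $\vartheta=\delta I/4$. We
claim that, for some integer $R$ and every probability measure $\nu$,
\begin{equation}\label{eq:soft}
2Q(\nu)+I\ge\vartheta\,(\nu\otimes\nu)\{|x-y|>R\}.
\end{equation}
We may assume that the left side is less than $\vartheta$. Choose $r_0$
with $V\ge-\delta$ on $[r_0,\infty)$, and take a randomly translated cubic
grid of mesh $T=3r_0/\vartheta$. The pairs within any one cube contribute a
nonnegative amount to $\iint(V+I)\,d\nu\,d\nu$. A pair at distance at most
$r_0$ is separated with probability at most $\vartheta$, and a pair at
distance above $2T$ is always separated. Thus
\[
\vartheta>2Q(\nu)+I\ge-\vartheta+\tfrac I2(\nu\otimes\nu)\{|x-y|>2T\},
\]
so some ball of radius $2T$ has mass at least $1-\delta$. Let $s\le\delta$
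be the mass outside the concentric ball $B$ of radius $2T+r_0$. The
potential of $\nu|_B$ is at least $-2\delta$ outside $B$. Therefore
\[
2Q(\nu)+I\ge I-I(1-s)^2-Is^2-4\delta s\ge Is .
\]
For $R\ge\diam B$, the pairs at distance above $R$ have mass at most $2s$.
This proves \eqref{eq:soft}.

Now set
\[
g(n)=-\tfrac12In^2-\tfrac12V(0)n,\qquad
\kappa(d)=I-\vartheta\mathbf 1_{\{d>R\}}.
\]
Then $\eLB=-\frac12IN^2-\frac12V(0)N+\vartheta P$, where $P$ counts the
pairs at layer distance above $R$. Validity follows from \eqref{eq:soft}
with $\nu=\mu_X/N$. Sampling $N$ independent atoms gives
$V_N^*\le-\binom N2I$, and every profile has $P\ge\frac N2(D-2R-1)$. Hence
$\rho(N)\le2R+1+(V(0)+I)/\vartheta$.
\end{proof}

\begin{remark}[The bounded reference matters]
Here $g(1)\ge-\frac12(e^a-1)^2$, which exceeds $-\frac12$ when $a<\ln2$.
For these potentials the square-root ceiling of \cite{lecomte} fails as
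soon as its bounded reference is replaced by the exact one.
\end{remark}

\subsection{A local form of the energy}\label{sec:local}

In this subsection $a\ge a_c$ lies in a small fixed neighbourhood of $a_c$,
and constants are uniform in $a$. At $a_c$ we have $\alpha=0$,
$\alpha'=\frac85$ and
\[
\frac{(z+1)^2(z+4)^2}{z(z+\frac85)}
=\frac{10}z+\frac{75}4+\frac{42}5z+z^2+\frac{81}{100}\,\frac z{z+\frac85}.
\]
Partial fractions depend continuously on $a$, so
\begin{equation}\label{eq:partial}
\frac2{\widehat V(k)}=\frac1{\eps+A|k|^2}+\frac1{b_0}+\frac{|k|^2}{b_1}
+\frac{|k|^4}{b_2}+\frac{|k|^2}{b_3+b_4|k|^2},
\end{equation}
where $A,b_0,\dots,b_4$ lie between positive constants and
$\eps=Aa^2\alpha$. Thus $\eps=0$ at $a_c$ and $\eps>0$ above it.

Consider a scalar field $m$ and a tuple $F=(f_0,f_1,f_2,f_3)$, with
$f_0,f_2$ scalar and $f_1,f_3$ vector-valued. All fields are in $L^2$, and
$m,f_3\in H^1$. Put
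\begin{align*}
\cL F&=f_0+\operatorname{div}(f_1+f_3)+\Delta f_2,\\
e(m,F)&=\eps m^2+A|\nabla m|^2+\sum_{i=0}^3b_i|f_i|^2+b_4|\nabla f_3|^2 .
\end{align*}
By \eqref{eq:partial} and the Cauchy--Schwarz inequality at each frequency,
\begin{equation}\label{eq:local}
Q(\nu)=\min\Bigl\{\int e(m,F):\ \nu=m+\cL F\Bigr\}.
\end{equation}
The minimum is attained also when $\eps=0$, because
$\widehat V(k)/|k|^2$ is then bounded.

These representations can be cut off. For smooth $\chi$ we have
$\chi\cL F=\cL F^\chi$, where
\[
F^\chi=\bigl(\chi f_0-(f_1+f_3)\cdot\nabla\chi+f_2\Delta\chi,\
\chi f_1-2f_2\nabla\chi,\ \chi f_2,\ \chi f_3\bigr).
\]
If $\|\chi\|_{C^2}\le K$, then pointwise
\begin{equation}\label{eq:cut}
e(\chi m,F^\chi)\le K\bigl(e(m,F)+|\nabla\chi|^2m^2\bigr).
\end{equation}

Let $q(x)$ and $q'(x)$ be the open cubes of sides $1$ and $\frac12$ centred
at $x$. Fix a smooth even probability density $\phi$ supported in $q'(0)$.
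Given $X$, write $\mu=\mu_X$, let $(m,F)$ be optimal for $\mu$ in
\eqref{eq:local}, and define
\[
\cE(x)=\int_{q(x)}e(m,F),\qquad \bar m(x)=\int_{q(x)}m,\qquad u=\phi*\mu .
\]
Thus $\int\cE=Q(X)$ and $\int u=|X|$.

\begin{lemma}[Local bounds]\label{lem:local}
At every point $x$,
\[
|\nabla u|^2+|u-\bar m|^2+\eps u^2+u^{2/3}+\mu(q'(x))^{2/3}\le K\cE,
\qquad \int_{q(x)}m^2\le K(u^2+\cE).
\]
\end{lemma}

\begin{proof}
Integration by parts and Poincar\'e's inequality give
\begin{equation}\label{eq:test}
\Bigl|\int\psi\,d\mu-\bar m(x)\int\psi\Bigr|
\le K\|\psi\|_{H^2}\,\cE(x)^{1/2},\qquad\psi\in C_c^\infty(q(x)).
\end{equation}
Translates of $\phi$ and $\nabla\phi$ give the bounds on $u-\bar m$ and
$\nabla u$. Those on $\eps u^2$ and $\int m^2$ follow.

For the rest we use the empty-cube test of Bakhvalov \cite{bakhvalov}. Let
$j=\mu(q'(x))\ge1$, and divide $q'(x)$ into $J^3$ equal cubes with
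$2j\le J^3\le Kj$. At least half of them are empty. Let $\psi_0\ge0$ be a
fixed bump in $q(x)$ equal to $1$ on $q'(x)$. Let $\psi_1$ be a sum of
identical rescaled bumps in the empty cubes, with $\int\psi_1=\int\psi_0$.
Its height is bounded, so $\|\psi_1\|_{H^2}\le KJ^2$. Applying
\eqref{eq:test} to $\psi_0-\psi_1$ gives $j\le Kj^{2/3}\cE^{1/2}$. Finally,
$u(x)\le K\mu(q'(x))$.
\end{proof}

The next lemma is a form of stratified sampling; see \cite{beckchen}.

\begin{lemma}[Rounding]\label{lem:round}
\leavevmode
\begin{itemize}
\item[(a)] If $\nu\ge0$ has integer mass $N$ and lies in a cube of side
$R$, some $N$-atom configuration $Z$ has $Q(Z)\le Q(\nu)+KRN^{2/3}$.
\item[(b)] Let $\nu=\mu_Y+\nu'$, with $\nu'\ge0$ finite and compactly
supported. There is a random configuration $Z\supset Y$ with
$\mathbb E\mu_Z=\nu$ and
\[
\mathbb E\,Q(Z)\le Q(\nu)+K_0\int\nu'(q'(x))^{2/3}\,dx ,
\]
where $K_0$ is a constant. If $\nu\le\mu_X$, then $|Z|\le|X|$.
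\end{itemize}
\end{lemma}

\begin{proof}
Consider a measure of mass $s$ in a cube of side $R$. Divide the cube into
$J^3$ subcubes, $J=\lceil s^{1/3}\rceil$, and order them so that
consecutive ones are adjacent. Following this order, split the measure
into unit masses and a remainder of mass $s'<1$. The diameters of the unit
masses sum to at most $KRs^{2/3}$. Independently, draw one atom from each
unit mass and, with probability $s'$, one from the normalized remainder.
In expectation only the self-interactions change. As $V$ is Lipschitz and
bounded, they increase by at most $KRs^{2/3}+Ks'$. This proves (a).

For (b), do this to $\nu'$ in each cube of a grid of mesh $\frac12$, and
choose the grid by averaging over translations. A cube of mass $s$
produces at most $\lceil s\rceil$ atoms, which gives the last claim.
\end{proof}

\subsection{Critical Morse clusters}

Both of our diameter estimates use the following covering argument.

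\begin{lemma}[Stopping scales]\label{lem:stop}
Let $\fm$ be a finite measure on $\R$, let $p\ge1$, and suppose that
$\fm([s-3,s+3])>\delta>0$ for all $s$ in a set $\Pi$. Call
$(s,t)\in\Pi\times\{3,9,27,\dots\}$ a \emph{stopping pair} if
\[
\fm([s-3t,s+3t])\le\delta t^p,\qquad \fm([s-t,s+t])>\delta(t/3)^p .
\]
Call pairs \emph{disjoint} if their intervals $[s-3t,s+3t]$ are disjoint.
Every $s\in\Pi$ belongs to a stopping pair. If $\Pi$ is an interval and
every disjoint family with a common $t$ has at most $j_0$ members, then
$\Pi$ has length at most $54j_0(\fm(\R)/\delta)^{1/p}$.
\end{lemma}

\begin{proof}
Take the least $t\in\{1,3,9,\dots\}$ satisfying the first inequality. It is
not $1$, and failure at $t/3$ is the second inequality. By maximality of a
disjoint family, the centres with a given $t$ are covered by $j_0$
intervals of length $12t$. Sum over $t\le3(\fm(\R)/\delta)^{1/p}$.
\end{proof}

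\begin{proof}[Proof of Theorems~\ref{thm:span} and~\ref{thm:energy} at
$a=a_c$]
\emph{Step 1: energy.} A smooth bump $\nu$ of mass $N$ and radius $R$ has
$Q(\nu)\le A\int|\nabla\nu|^2\le KN^2R^{-5}$. Lemma~\ref{lem:round}(a) with
$R=N^{2/9}$ gives an $N$-atom configuration with $Q\le KN^{8/9}$. Since
$Q\ge0$, it follows that $C=\frac12V(0)=112$ and $W=Q$. Conversely,
Lemma~\ref{lem:local} and the H\"older and Sobolev inequalities give
\begin{equation}\label{eq:holder}
|X|=\int u\le\Bigl(\int u^{2/3}\Bigr)^{15/16}\Bigl(\int u^6\Bigr)^{1/16}
\le KQ(X)^{9/8}.
\end{equation}
Hence $\sigma_N=\Theta(N^{8/9})$. Also $\cE(x)\ge c$ whenever $q'(x)$
contains an atom. So $W(X)\ge cD(X)$ and $\tau>0$.

\emph{Step 2: a stopping slab.} Let $X$ be an admissible minimizer, and
let $\Pi$ be the interval spanned by its first coordinates. Let $\fm$ be
the projection of $\cE\,dx$ on the first axis. Then $\fm(\R)=\sigma_N$, and
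$\fm([s-3,s+3])\ge c$ on $\Pi$. Take $p=4$ and $\delta$ small. For a
stopping pair $(s,t)$ put $\omega=\delta t^4$. Since $\omega\ge c$, the
scale $t$ is large when $\delta$ is small.

On the slab $S=\{|x_1-s|\le3t\}$ we have
$\int_S(u^{2/3}+|\nabla u|^2)\le K\omega$. Define $v$ by
$\int_Su^2=vt^2\omega$. The Sobolev inequality on $S$ and H\"older's
inequality give
\[
\int_Su^6\le K\omega^3(1+v)^3,\qquad
vt^2\omega\le\Bigl(\int_Su^{2/3}\Bigr)^{3/4}\Bigl(\int_Su^6\Bigr)^{1/4}
\le K\omega^{3/2}(1+v)^{3/4}.
\]
Thus $v\le K\sqrt\delta$, and $\int_Su\le K\omega^{9/8}$ as in
\eqref{eq:holder}.

\emph{Step 3: emptying the slab.} Fix a large integer $J$, and take
$\delta$ so small that $t\ge3J$. Divide $\{t+1\le|x_1-s|\le2t+1\}$ into $J$
symmetric pairs of strips of width $t/J$. On one pair,
$\int e(m,F)\le\omega/J$. Let $0\le\chi\le1$ vanish between these two
strips, equal $1$ outside them, and vary only in their middle thirds, with
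$|\nabla\chi|\le KJ/t$ and $\|\chi\|_{C^2}\le K$.

Replace $\mu$ by $\chi\mu=\chi m+\cL F^\chi$, and round the atoms of
fractional weight by Lemma~\ref{lem:round}(b). The cutoff removes energy
at least $\fm([s-t,s+t])>\omega/81$. By \eqref{eq:cut} and
Lemma~\ref{lem:local}, the energy added in the strips, rounding included,
is at most
\[
K\bigl(J^{-1}+J^2(\sqrt\delta+t^{-2})\bigr)\omega .
\]
Choosing $J$ and then $\delta$ makes the net gain at least $\omega/100$.

Do this for $j$ disjoint pairs with the same $t$. We obtain a configuration
$Z$ with $Q(Z)\le\sigma_N-j\omega/100$ and $0\le N-|Z|\le Kj\omega^{9/8}$.
Since $\sigma_N\le Q(Z)+\sigma_{N-|Z|}$, Step~1 gives
$j\omega\le Kj^{8/9}\omega$. So $j\le K$, and Lemma~\ref{lem:stop} yields
$d:=\diam X\le K\sigma_N^{1/4}\le KN^{2/9}$.

\emph{Step 4: conclusion.} We have $\|u\|_6\le KN^{4/9}$. H\"older's
inequality on the support of $u$ gives $N\le KN^{4/9}(d+1)^{5/2}$, so
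$d\ge cN^{2/9}$ for large $N$. On a neighbourhood of one layer it gives
$n_k\le KN^{4/9}(d+1)^{5/3}\le KN^{22/27}$. Proposition~\ref{prop:floor}
now applies.
\end{proof}

\subsection{Potentials with positive surface energy}

Here $V$ is as in Theorem~\ref{thm:transfer}, and constants may depend on
it. Call $X$ \emph{bound} if each atom has a nonpositive total interaction
with the others. Minimizers are bound.

\begin{lemma}[Bounded density]\label{lem:density}
A bound configuration has at most $K$ atoms in any unit cube. Consequently
\begin{equation}\label{eq:moment}
\sum_{y\in X\setminus\{x\}}V_-(|x-y|)\,|x-y|\le K\qquad(x\in X).
\end{equation}
\end{lemma}

\begin{proof}
The Lennard--Jones case is classical \cite{xue}. If the least distance is
$r$, an atom attaining it has interaction at least $r^{-12}-Kr^{-6}$, so
$r\ge c$.

For Morse, \eqref{eq:fourier} gives $\widehat V\ge c(1+|k|^2)^{-2}$. Hence
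$Q(\nu)\ge c\iint e^{-|x-y|}d\nu\,d\nu\ge c\sum_q\nu(q)^2$ for $\nu\ge0$,
where $q$ runs over a unit grid. Let $\mu=\mu_X$,
$\zeta(x)=e^{-\eta|x-x_0|}$ and $P=\sum_q(\int_q\zeta\,d\mu)^2$. We have
$V*\mu\le V(0)$ on $X$, and
$(\zeta(x)-\zeta(y))^2\le\eta^2r^2e^{\eta r}\zeta(x)\zeta(y)$ for
$r=|x-y|$. For small $\eta$ it follows that
\[
V(0)\int\zeta^2d\mu\ge\int\zeta^2\,V*\mu\,d\mu
=2Q(\zeta\mu)+\frac12\iint(\zeta(x)-\zeta(y))^2V\,d\mu\,d\mu
\ge(c-K\eta^2)P .
\]
The left side is at most $K_\eta\sqrt P$. So $P$ is bounded uniformly in
$x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: $\sigma_N\le KN^{2/3}$.} Let $N$ be large. Cut an $M$-atom
minimizer by a random grid of mesh $R=cN^{1/3}$, so that each piece has at
most $N$ atoms. By \eqref{eq:moment}, the excesses of the pieces have
expected sum at most $\sigma_M+KM/R$. Letting $M\to\infty$, we find
$n\le N$ with $\sigma_n/n\le KN^{-1/3}$. Division by $n$ gives
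$\sigma_N\le KN^{2/3}+\sigma_r$ with $r<N/2$, and we iterate.

\emph{Step 2: cheap cuts.} Let $X$ be bound, let $\fm$ be the projection of
$\mu_X$ on the first axis, and take $p=3$. For a stopping pair $(s,t)$, cut
by two planes chosen uniformly in $[s-3t,s-t]$ and $[s+t,s+3t]$. The piece
$Y$ between them has $\delta t^3/27<|Y|\le\delta t^3$, so
$W(Y)\ge c\delta^{2/3}t^2$ by \eqref{eq:S}. By \eqref{eq:moment}, the
planes can be chosen so that the attraction between $Y$ and $X\setminus Y$
is at most $K\delta t^2$. Fix $\delta$ small. If $X_0$ is what remains
after removing the pieces of disjoint pairs $(s_i,t_i)$, then
\begin{equation}\label{eq:pieces}
W(X)\ge W(X_0)+c\sum_it_i^2 .
\end{equation}

\emph{Step 3: diameter.} If $X$ is a minimizer and $j$ disjoint pairs share
the scale $t$, Step~1 gives $W(X)\le W(X_0)+K(jt^3)^{2/3}$. By
\eqref{eq:pieces}, $j\le K$. Lemma~\ref{lem:stop}, with $\Pi$ the interval
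spanned by the first coordinates, gives $\diam X\le KN^{1/3}$. Bounded
density gives the matching lower bound, and also $n_k\le KN^{2/3}$.

\emph{Step 4: line tension.} Let $D$ count the occupied layers of any
configuration, and let $0<\beta\le C$. Given $X$, choose $X'\subset X$
minimizing $W-\beta D$. Removing an atom lowers $D$ by at most one, so each
atom of $X'$ has interaction at most $\beta-C\le0$. Thus $X'$ is bound.
Let $\Pi$ be its set of first coordinates. Vitali's covering lemma gives
disjoint stopping pairs whose intervals $[s_i-9t_i,s_i+9t_i]$ cover $\Pi$.
By \eqref{eq:pieces}, $D(X')\le KW(X')$ with $K$ independent of $\beta$.
For $\beta\le1/K$ we get $W(X)-\beta D(X)\ge0$. So $\tau>0$, and
Proposition~\ref{prop:floor} applies.
\end{proof}

\section{What the theorems do not say}

The number $a_1$ is not computed. We do not claim that it reaches the
benchmark values $a=3,6,10,14$. For $a\ge a_1$ and for Lennard--Jones
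clusters, \eqref{eq:S} is not proved here and Theorem~\ref{thm:transfer}
is conditional. The floor concerns one relaxation, valid at all sizes and
fixed as $N\to\infty$, as in \cite{lecomte}. It does not cover relaxations
retuned for each $N$. Nor does it cover arguments that compare a minimizer
with its own rearrangements, which is how Theorem~\ref{thm:energy} gets
below it.

\section{The surface energy is positive}\label{sec:surface}

\begin{proposition}[Surface energy above the threshold]\label{prop:surface}
There is $a_1>a_c$ such that \eqref{eq:S} holds for every $a\in(a_c,a_1)$.
\end{proposition}

Near $a_c$ the bulk has a high density and its boundary has a large width
$\ell$. Such a boundary costs order $\ell^2$ per unit area. We must rule
out that the unknown interior wins this cost back. If it did, we could
tile space with copies of the interior, join them at a cost $o(\ell^2)$
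per unit area, and beat the stability constant.

We use the notation of Section~\ref{sec:local}. Constants are uniform as
$a\downarrow a_c$ unless they carry the subscript $a$. Put
\[
\lambda=\tfrac12V(0)-C=\inf_X\frac{Q(X)}{|X|}\ge0,\qquad w=\cE-\lambda u,
\qquad\text{so that }W(X)=\int w .
\]

\subsection{The preferred density}

On the unit torus define
\[
\cJ(\nu)=\sum_{k\in2\pi\Z^3\setminus\{0\}}|k|^{-4}|\widehat\nu(k)|^2,
\qquad \xi=\inf_{Y\ne\varnothing}|Y|^{-2/3}\cJ(\mu_Y).
\]
The empty-cube test of Lemma~\ref{lem:local}, with $\psi_0=1$, gives
$\xi>0$. Set
\[
m_*=\Bigl(\frac{b_2\xi}{3\eps}\Bigr)^{3/4},\qquad \ell=m_*^{2/3},
\qquad\text{so that }\eps=\frac{b_2\xi}{3\ell^2}.
\]
Both $m_*$ and $\ell$ tend to infinity as $a\downarrow a_c$. Repeat a
nearly optimal $Y$ periodically, rescale it to density $m_*$, and take
large finite blocks. By \eqref{eq:partial}, $\frac12\widehat V(0)\le\eps$
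and $\frac12\widehat V(k)\le b_2|k|^{-4}$. Poisson summation therefore
gives
\begin{equation}\label{eq:lambda}
\lambda\le\eps m_*+b_2\xi m_*^{-1/3}=\tfrac43b_2\xi\,\ell/m_* .
\end{equation}

\begin{lemma}[Sharp cost of discreteness]\label{lem:sharp}
Fix $K_1,\eta>0$. If $\bar m=\bar m(x)$ is large enough and
$\cE(x)\le K_1\bar m^{2/3}$, then
$\int_{q(x)}f_2^2\ge(\xi-\eta)\bar m^{2/3}$.
\end{lemma}

\begin{proof}
Identify $q(x)$ with the torus. Take $\chi\in C_c^\infty(q(x))$ with
$0\le\chi\le1$ and $\chi=1$ on a cube of volume $1-\vartheta$. The cutoff
identity and Poincar\'e's inequality give
\[
\chi(\mu-\bar m)=\Delta(\chi f_2)+r,\qquad
\|r\|_{H^{-1}}\le K_\chi\bar m^{1/3}.
\]
Let $P$ be the part of the Fourier series of this distribution with
$|k|\le T$. Then $\|P\|_\infty\le K_{\chi,T}\bar m^{1/3}$. Choose
$b\in[\|P\|_\infty,\|P\|_\infty+1]$ so that $\bar m+b$ is an integer. The
measure
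\[
\nu=\chi\mu+(1-\chi)\bar m-P+b
\]
is nonnegative, has mass $\bar m+b$, and satisfies
$\cJ(\nu)^{1/2}\le\|f_2\|_{L^2(q(x))}+K_\chi\bar m^{1/3}/T$.

For large $\bar m$, \eqref{eq:test} shows that at least
$(1-2\vartheta)\bar m$ atoms lie in $\{\chi=1\}$. The rest of $\nu$ has
integer mass at most $3\vartheta\bar m$. Round it as in
Lemma~\ref{lem:round}(a). That proof applies to $\cJ$ because
$\sum_{k\ne0}|k|^{-4}(1-\cos k\cdot y)\le K|y|$. We obtain
$\xi\bar m^{2/3}\le\cJ(\nu)+K(\vartheta\bar m)^{2/3}$. Now choose
$\vartheta$ small and then $T$ large.
\end{proof}

The deviation from the preferred density is measured by
\[
G(x)=\int_{q(x)}\bigl(\ell^{-2}(m-m_*)^2+|\nabla m|^2\bigr)
\le K\bigl(\cE(x)+\ell\bigr).
\]

\begin{lemma}[Local excess]\label{lem:excess}
There are a constant $z_0\in(0,1)$ and a number $\eta=\eta(a)>0$, tending
to zero as $a\downarrow a_c$, such that:
\begin{itemize}
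\item[(a)] $\cE\le2w$ where $u\le z_0m_*$, and $\cE\le2w+K\ell$ everywhere;
\item[(b)] $w\ge cG-\eta\ell$ where $u\ge z_0m_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=u/m_*$. Lemma~\ref{lem:local} gives $\cE\ge c\ell(z^{2/3}+z^2)$, and
\eqref{eq:lambda} gives $\lambda u\le K\ell z$. Hence, for a suitable
$z_0$, we have $\cE\le2w$ unless
\begin{equation}\label{eq:window}
z_0<z<1/z_0\quad\text{and}\quad\cE\le K\ell .
\end{equation}
This proves (a). If $z\ge z_0$ and $\cE\le2w$, then
$G\le K(\cE+\ell)\le K\cE\le Kw$, which gives (b) in this case.

Under \eqref{eq:window}, the ratio $v=\bar m/m_*$ equals $z+o(1)$.
Lemma~\ref{lem:sharp} and \eqref{eq:lambda} give
\[
w\ge\tfrac13b_2\xi\,\ell\,(v^2+3v^{2/3}-4v)+A\int_{q(x)}|\nabla m|^2-o(\ell).
\]
By the arithmetic--geometric mean inequality the bracket is positive for
$0<v\ne1$, and its second derivative at $1$ is $\frac43$. It is therefore
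at least $c(v-1)^2$ on the range in question. Since
$\ell(v-1)^2=\ell^{-2}(\bar m-m_*)^2$, Poincar\'e's inequality gives (b).
\end{proof}

\subsection{Tiling space with the interior}

Let $L=\Lambda\ell$ with $\Lambda,\ell\ge10$. Sites $y\in\Z^3$ index the
cells $B_y=Ly+[0,L)^3$. Distances between sites are taken in the maximum
norm, and sites at distance $1$ are adjacent. Let $B_y^*$ be the union of
the $343$ cells within distance $3$ of $y$, and write
$\langle\cdot\rangle_y$ for the average over $B_y^*$. For a finite
$\Omega\subset\Z^3$, let $\partial\Omega$ be the set of outside sites
adjacent to $\Omega$, and put
\[
\pi_\Omega(x)=\mathbb P\Bigl(x-s\in\bigcup_{y\in\Omega}B_y\Bigr),
\qquad s\text{ uniform in }B_0 .
\]

\begin{lemma}[Tiling]\label{lem:tile}
Suppose that
$\langle G/\ell+(G/\ell)^{1/3}+\ell^{-1}+\ell^{-2}\cE\rangle_y\le\Gamma$
for all $y\in\Omega$. Then, with $K$ independent of $\Lambda$,
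\[
\int\pi_\Omega\,w\ge-K\Gamma\ell^2L^2\,|\partial\Omega| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a random partition.} Assume $\Omega\ne\varnothing$. We use a
lattice version of Matheron's dead leaves model \cite{matheron}, or
equivalently Broder's min-wise sampling \cite{broder}. Give the points of
$\Z^3$ independent uniform priorities, and let $t_z$ be the point of
highest priority in $\Omega-z$. Then $z+t_z$ is uniform in $\Omega$. For
adjacent $z,z'$,
\begin{equation}\label{eq:hash}
\mathbb P(t_z\ne t_{z'})
\le\frac{|(\Omega-z)\triangle(\Omega-z')|}{|\Omega|}
\le\frac{2|\partial\Omega|}{|\Omega|}.
\end{equation}
The sets $U_t=\bigcup\{B_z:t_z=t\}$ partition space. Choose $s$ uniformly
in $B_0$, independently of the priorities. For each object attached to $X$,
a subscript $t$ denotes its translate, as in $m_t(x)=m(x+Lt+s)$.

\emph{Step 2: gluing.} We join the atoms over a unit length and the
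densities over the length $\ell$. Let $\Psi$ be truncation to $[0,1]$, and
put
\[
\chi_t=\phi*\mathbf 1_{U_t},\qquad
\zeta_t^+=\Psi\Bigl(2-\frac{\dist(\cdot,U_t)}\ell\Bigr),\qquad
\zeta_t^-=\Psi\Bigl(\frac{\dist(\cdot,U_t^c)}\ell-1\Bigr).
\]
Then $\sum_t\chi_t=1$ and $\zeta_t^-\le\chi_t\le\zeta_t^+$. Consequently
\[
M:=m_*+\sum_t\bigl[\zeta_t^+(m_t-m_*)_+-\zeta_t^-(m_t-m_*)_-\bigr]
\ge\sum_t\chi_tm_t .
\]
With $\widetilde F=\sum_tF_t^{\chi_t}$, the measure
\[
\nu:=\sum_t\chi_t\mu_t+\Bigl(M-\sum_t\chi_tm_t\Bigr)=M+\cL\widetilde F
\]
is therefore nonnegative. Write $\nu=\mu_Y+\nu'$, where $Y$ collects, for
each $t$, the atoms of $\mu_t$ at which $\chi_t=1$. Define
\[
\widetilde w(x)=\int_{q(x)}e(M,\widetilde F)+K_0\,\nu'(q'(x))^{2/3}
-\lambda\,\phi*\nu(x).
\]

Cut off $\nu$, $M$ and $\widetilde F$ over a unit length outside a box of
$J^3$ cells. Apply \eqref{eq:local}, Lemma~\ref{lem:round}(b) and the
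inequality $Q(Z)\ge\lambda|Z|$. For fixed $X$ and $a$, all local norms and
masses are uniformly bounded, so the integral of $\widetilde w$ over the
box is at least $-O(J^2)$. The law of $\widetilde w$ is invariant under
$L\Z^3$. Taking expectations and letting $J\to\infty$ gives
\begin{equation}\label{eq:stab}
\mathbb E\int_{B_0}\widetilde w\ge0 .
\end{equation}

\emph{Step 3: the cost of the seams.} Let $x\in B_0$, $t=t_0$ and
$d=\dist(x,U_t^c)$. Only the labels $t'\in\{t_z:|z|_\infty\le1\}$ contribute
on $q(x)$. Summing over these labels, we have on $q(x)$
\begin{gather*}
|M-m_*|+\Bigl|M-\sum\chi_{t'}m_{t'}\Bigr|\le3\sum|m_{t'}-m_*|,\\
|\nabla M|\le\sum\bigl(|\nabla m_{t'}|+\ell^{-1}|m_{t'}-m_*|\bigr).
\end{gather*}
Also $\int_{q(x)}|m_{t'}-m_*|\le\ell\,G_{t'}(x)^{1/2}$. There are three
cases.

If $d>3\ell$, then $\widetilde w(x)=w_t(x)$.

If $2<d\le3\ell$, then on $q(x)$ we have $\widetilde F=F_t$,
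$\nu\ge\mu_t$ and $\nu'=M-m_t$. Use
$M^2-m_t^2\le(M-m_*)^2+2m_*(M-m_t)$. The energy term increases by at most
$K\sum(G_{t'}+\ell^{1/2}G_{t'}^{1/2})$, and the rounding term is at most
$K\sum\ell^{2/3}G_{t'}^{1/3}$. Hence
\[
\widetilde w-w_t\le K\ell\sum\bigl(G_{t'}/\ell+(G_{t'}/\ell)^{1/3}\bigr).
\]

If $d\le2$, use the same bounds on $M$, together with \eqref{eq:cut} for
$m=0$, Lemma~\ref{lem:local} and $w_t\ge-K\ell$. They give
$\widetilde w-w_t\le K\sum(\ell+\cE_{t'})$.

The last two cases require $t_z\ne t_0$ for some $z$ adjacent to $0$. They
also confine $x$ to fixed collars of $B_0$, of volumes at most $K\ell L^2$
and $KL^2$ respectively. Condition on the priorities. For
$|z|_\infty\le1$, the point $x+Lt_z+s$ is uniform on a cube of side $L$
inside $B^*_{z+t_z}$, and $z+t_z\in\Omega$. By \eqref{eq:hash} and the
hypothesis,
\[
\mathbb E\int_{B_0}(\widetilde w-w_{t_0})
\le K\Gamma\ell^2L^2\,\frac{|\partial\Omega|}{|\Omega|}.
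\]
Finally $\mathbb E\int_{B_0}w_{t_0}=|\Omega|^{-1}\int\pi_\Omega w$, and
\eqref{eq:stab} completes the proof.
\end{proof}

\subsection{The boundary pays for the seams}

We now label the cells by phase, as in Peierls arguments for Kac potentials
\cite{lmp}. The cost of a change of phase is estimated by the
Modica--Mortola inequality \cite{modica}.

\begin{proof}[Proof of Proposition~\ref{prop:surface}]
We shall choose $\delta\in(0,1)$ small, then $\Lambda$ large, then $a$
close to $a_c$. The constants $c,K$ do not depend on these choices. Let $X$
be any nonempty configuration.

\emph{Step 1: phases.} Put $\Phi=\Psi(2u/(z_0m_*)-1)$. By
Lemma~\ref{lem:excess},
\begin{equation}\label{eq:neg}
w_-\le\eta\ell\,\mathbf 1_{\{\Phi=1\}} .
\end{equation}
On $\{0<\Phi<1\}$, Lemmas~\ref{lem:local} and~\ref{lem:excess}(a) give
$w\ge c(\ell+|\nabla u|^2)\ge c\,\ell^2|\nabla\Phi|$. So, with
$S_y=\int_{B_y^*}w_+$,
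\[
\int_{B_y^*}|\nabla\Phi|\le KS_y/\ell^2,\qquad
|B_y^*\cap\{0<\Phi<1\}|\le KS_y/\ell .
\]
Call $y$ \emph{bad} if $S_y>\delta\ell^2L^2$. Call any other site
\emph{liquid} if $\Phi=1$ on at least half of $B_y^*$, and \emph{vapour}
otherwise. There are finitely many bad or liquid sites.

At a site that is not bad, the set $\{0<\Phi<1\}$ has volume at most
$KL^3/\Lambda$ in $B_y^*$. At a vapour site, $\Phi$ therefore vanishes on
at least a third of $B_y^*$. The \emph{minority set} is
$B_y^*\cap\{\Phi=0\}$ at a liquid site and $B_y^*\cap\{\Phi=1\}$ at a
vapour site. By the Sobolev--Poincar\'e inequality, its volume is at most
\begin{equation}\label{eq:minor}
K(S_y/\ell^2)^{3/2}\le K\min\bigl(\delta^{3/2}L^3,\ LS_y/\ell^2\bigr).
\end{equation}
The cubes $B_y^*$ of adjacent sites share a fraction at least $(6/7)^3$ of
their volume. Thus a liquid site is never adjacent to a vapour site. If $b$
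is the number of bad sites, then
\[
S:=\sum_{y\text{ not liquid}}S_y\ge\delta\ell^2L^2\,b .
\]

\emph{Step 2: the interior.} Let $\Omega$ be the set of sites at distance
at least $6$ from every site that is not liquid. Each site of
$\partial\Omega$ is liquid and lies within distance $5$ of a bad site, so
$|\partial\Omega|\le Kb$.

At a liquid site, $\langle w_+\rangle_y\le\ell/\Lambda$.
Lemma~\ref{lem:excess} gives $\langle\cE\rangle_y\le K\ell$ and
\[
G/\ell\le K\bigl(w_+/\ell+\eta+\mathbf 1_{\{\Phi<1\}}\bigr).
\]
Take cube roots term by term, which leaves the indicator unchanged, and
then average. By \eqref{eq:minor} and Jensen's inequality,
Lemma~\ref{lem:tile} applies with
$\Gamma=K(\delta^{3/2}+\Lambda^{-1/3}+\eta^{1/3}+\ell^{-1})$. It gives
\[
\int\pi_\Omega w\ge-K\Gamma S/\delta .
\]

\emph{Step 3: the rest.} If $y$ is not liquid, then $\pi_\Omega=0$ on
$B_y^*$. Hence $\int(1-\pi_\Omega)w_+\ge S/343$. A cell on which
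$\pi_\Omega\not\equiv1$ is within distance $6$ of a site that is not
liquid. It is therefore a vapour cell or within distance $6$ of a bad site.
By \eqref{eq:neg} and \eqref{eq:minor},
\[
\int(1-\pi_\Omega)w_-\le K\eta\ell\,(LS/\ell^2+L^3b)
\le K\eta\Lambda S/\delta .
\]
Adding the three estimates,
\[
W(X)\ge\Bigl[\frac1{343}-K\delta^{1/2}
-\frac K\delta\bigl(\Lambda^{-1/3}+\eta^{1/3}+\ell^{-1}+\eta\Lambda\bigr)
\Bigr]S .
\]
Choosing $\delta$, $\Lambda$ and $a_1$ in this order gives $W(X)\ge S/700$
for all $a\in(a_c,a_1)$.

\emph{Step 4: counting atoms.} Fix such an $a$. Lemmas~\ref{lem:local}
and~\ref{lem:excess} give
\[
u\le u^{2/3}+u^2\le K_a\cE\le K_a\bigl(w_++\mathbf 1_{\{\Phi=1\}}\bigr).
\]
So $\int_{B_y}u\le K_a$ at a liquid site. At any other site
$\int_{B_y}u\le K_aS_y$, by \eqref{eq:minor} or by the definition of a bad
site. The outer boundary of the set of liquid sites consists of bad sites.
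By the isoperimetric inequality in $\Z^3$, there are at most $Kb^{3/2}$
liquid sites. Therefore
\[
|X|=\int u\le K_a\bigl(S+S^{3/2}\bigr).
\]
Since $|X|\ge1$, this gives $W(X)\ge S/700\ge c_a|X|^{2/3}$.
\end{proof}

\section*{Declarations}

\paragraph{Data availability.} No data were used, and no proof depends on
machine computation.

\end{document}
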